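\documentclass[10pt,a4paper]{elsarticle}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[left=2.2cm,right=2.2cm,vscale=0.8]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\journal{}
\begin{document}
\begin{frontmatter}
\title{Complex equiangular bases with prescribed diffuse spectra in large dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
In this paper the inverse eigenvalue problem for complex equiangular vectors is studied. Fix $K>0$ and a probability measure $\mu$ on $[-K,K]$ without atoms. We prove that every Hermitian matrix of sufficiently large order, with norm at most $K$ and with eigenvalue distribution sufficiently close to $\mu$, is unitarily similar to a matrix with constant diagonal whose off-diagonal entries all have the same modulus. Both the eigenvalues and the moduli are exact, and there is no arithmetic condition on the order. Therefore a spectrum of this kind belongs to a scaled complex Seidel matrix as soon as it satisfies two trace identities. Also, a positive definite matrix of this kind has a factorization $rSS^*$ with equiangular columns in $S$, and this determines the largest parameter $\alpha$ at which it has an equiangular diagonalization.
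\end{abstract}
\end{frontmatter}

\section{Introduction}\label{intro}
It is classical that every positive definite matrix $A$ of order $n$ can be written as $rSS^*$, where $r>0$ and the $n$ columns of $S$ are unit vectors \cite{CL,Horn}. Sadeghi and Rivaz \cite{SR} studied factorizations in which the columns are also equiangular. For real vectors whose inner products all equal $\alpha$, they obtained $A=rSS^T$ when $A$ has an eigenvalue of multiplicity $n-1$. When the eigenvalues are distinct they obtained $A=SDS^T$, with $D$ diagonal and $\alpha$ near zero. The first restriction is forced, since the Gram matrix is determined by $\alpha$. Allowing the inner products $\pm\alpha$ still leaves only finitely many spectra for each $n$ and $\alpha$.

Our purpose is to show that over the complex numbers the restriction disappears for a wide class of spectra. A \emph{Seidel matrix} will mean a complex Hermitian matrix $\Sigma$ with zero diagonal and with all other entries of modulus one. A square matrix $S$ is \emph{equiangular with parameter} $\alpha\ge0$ if $S^*S=I+\alpha\Sigma$ for such a $\Sigma$. Fix a bound $K$ and a probability measure $\mu$ on $[-K,K]$ without atoms. Theorem \ref{main} says that every sufficiently large Hermitian matrix of norm at most $K$, whose eigenvalue distribution is sufficiently close to $\mu$, is unitarily similar to some $rI+c\Sigma$. The measure may be singular and its support may have gaps. Nothing is assumed about the spacing of individual eigenvalues.

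The spectra of complex Seidel matrices have been studied mostly in the case of two eigenvalues, which corresponds to equiangular tight frames. Families of these come from designs \cite{FJ,FMT,GS,ZC} and from doubling and product constructions \cite{Glazyrin,IJM}. Individual ones have been obtained by rigorous correction of numerical solutions \cite{CKM,IJM}. Jivulescu, Nechita and G\u{a}vru\c{t}a \cite{JNG} described the decompositions of a given operator into equiangular self-adjoint summands, without prescribing their ranks. Unitary similarity to a matrix whose entries all have one modulus is studied in \cite{CCGH}. We know of no earlier result that realizes exactly, in every large order, all spectra near a prescribed continuous distribution.

The proof starts from a direct sum of small blocks whose eigenvalues can be adjusted by phases. Changes of basis turn this sum into a sparse matrix with entries of one modulus, and then, up to a small correction, into a Seidel matrix plus the identity. Phases cannot alter the first two moments of a block, so these are passed between the blocks along an expander graph. A fixed point argument absorbs the correction. Several ingredients are borrowed. Spreading a graph decomposition by Hadamard matrices is the idea of the Steiner construction \cite{FMT,GS}; see also \cite{ZC}. Our decomposition uses Wilson's cyclotomic method \cite{Wilson}, and Lemma \ref{flat} is related to the unbiased bases of \cite{WB}. Paley tournaments were used for frames in \cite{Renes}. Lemma \ref{block} is a transversality statement in the spirit of \cite{SSP}, and Brouwer's theorem was applied to inverse eigenvalue problems in \cite{Hadeler}.

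Throughout, $\Vert\cdot\Vert$ is the operator norm, $\mathbf 1$ is the vector of ones and $J=\mathbf 1\mathbf 1^T$. The unitary Fourier matrix of order $r$ is $F_r$. A matrix is \emph{flat} if all its entries have the same modulus. For $y\in\mathbb R^k$ we put $\Pi_j(y)=\sum_i y_i^j$ and $\Pi(y)=(\Pi_1(y),\dots,\Pi_k(y))$. Thus $\Pi(y)$ determines $y$ up to order.

The paper has the following plan. Section \ref{blocks} provides the blocks. In Section \ref{alg} we state the main theorem and produce a family of Seidel matrices, and in Section \ref{eig} we find the required member of this family. Factorizations are derived in Section \ref{fact}. We begin with two lemmas.

For a prime $p\equiv3\pmod4$, let $\Theta_p$ have the entries $\ii\left(\frac{x-y}{p}\right)$, $x,y\in\ZZ_p$, where the bracket is the Legendre symbol. This is a Hermitian circulant with $\Theta_p\mathbf 1=0$ and $\Theta_p^2=pI-J$.

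\begin{lemma}\label{paley}
Let $\rho>0$, and let $Z$ be real symmetric of order $j$ with $|Z_{ab}|\le(p-1)\rho$. Put $Z'_{ab}=(\rho^2-Z_{ab}^2/(p-1)^2)^{1/2}$ and
\[
P(Z)=\frac{Z}{p-1}\otimes(J-I)+Z'\otimes\Theta_p .
\]
The entry of $P(Z)$ at $((a,x),(b,y))$ is zero if $x=y$, and has modulus $\rho$ otherwise. In an orthonormal basis independent of $Z$, the matrix $P(Z)$ is the direct sum of $Z$ and $(p-1)/2$ copies of
\[
T(Z)=\Big(-\frac{Z}{p-1}+\sqrt p\,Z'\Big)\oplus\Big(-\frac{Z}{p-1}-\sqrt p\,Z'\Big).
\]
The orthogonal projections onto these summands are rational matrices.
\end{lemma}
\begin{proof}
The first assertion is immediate. The matrix $-\ii\Theta_p$ is rational and skew-symmetric, and its square on $\mathbf 1^\perp$ is $-pI$. So $\mathbf 1^\perp$ is an orthogonal sum of rational invariant planes, each spanned by a vector and its image. On each plane $J-I=-I$, and $\Theta_p$ has the eigenvalues $\pm\sqrt p$. Now tensor $\mathbf 1$ and these planes with $\mathbb C^j$.
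\end{proof}
We call $P(Z)$ a \emph{Paley matrix}, $Z$ its \emph{head} and the copies of $T(Z)$ its \emph{tails}. Note that $\tr P(Z)=0$ and that $\tr P(Z)^2$ does not depend on $Z$.

\begin{lemma}\label{flow}
Take a left and a right copy of $\ZZ_t^2$, and join each left vertex $(x,y)$ to the right vertices
\begin{equation}\label{GG}
(x,y),\quad(x,x+y),\quad(x,x+y+1),\quad(x+y,y),\quad(x+y+1,y).
\end{equation}
Every real function $d$ on the vertices with sum zero is the net inflow of a real flow $f$ on the edges with $\Vert f\Vert_\infty\le C\Vert d\Vert_\infty$, where $C$ is an absolute constant.
\end{lemma}
\begin{proof}
By the theorem of Gabber and Galil \cite{GG}, a set $S_0$ of left vertices has at least $(1+d_0(1-|S_0|/t^2))|S_0|$ neighbours, where $d_0=(2-\sqrt3)/4$. Let a vertex set $S$ have left part $S_0$, right part $S_1$ and $b$ boundary edges. The identity map in \eqref{GG} gives $\big||S_0|-|S_1|\big|\le b$, and hence $d_0|S_0|(1-|S_0|/t^2)\le2b$. Therefore $\min(|S|,|S^c|)\le Cb$, so $|\sum_Sd|\le Cb\Vert d\Vert_\infty$. The max-flow min-cut theorem gives $f$.
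\end{proof}

\section{Blocks with adjustable eigenvalues}\label{blocks}
Let $\rho>0$ and $h\ge1$, let $\ell$ be a power of two, and put $k=\ell+h+2$.
\begin{definition}
A \emph{standard block} is a Hermitian matrix $C$ of order $k$ whose indices consist of two \emph{hubs}, $h$ \emph{ports} and $\ell$ \emph{leaves}, with the following properties. The hub--hub and hub--port entries are zero. For each hub, its $\ell$ hub--leaf entries have a common nonzero modulus. For $\phi\in\mathbb R^{\ell\times2}$, the Hermitian matrix $C^\phi$ is obtained by multiplying the entry at leaf $s$ and hub $a$ by $e^{\ii\phi_{sa}}$, and the transposed entry by $e^{-\ii\phi_{sa}}$.
\end{definition}
Clearly $\tr C^\phi$ and $\tr (C^\phi)^2$ do not depend on $\phi$. The next lemma shows that the remaining spectral data can all be moved.

\begin{lemma}\label{block}
Let $t\in[-2\rho,2\rho]^h$. Let $\xi=(\xi_1<\dots<\xi_k)$ have at least $3h+4$ entries greater than $2\rho$ and at least $3h+4$ entries less than $-2\rho$. Then there is a standard block $C$ with eigenvalues $\xi$ and port submatrix $\diag(t)$, such that the derivative of $\phi\mapsto(\tr(C^\phi)^j)_{j=3}^k$ at $0$ is onto.
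\end{lemma}
\begin{proof}
Give the set $\{\xi_1,\dots,\xi_k\}$ positive probability weights with mean zero. We work in the corresponding $L^2$ space, and $C$ will be the matrix of multiplication by $x$. Choose disjoint triples $P_0,\dots,P_h$ of points above $2\rho$. Choose a quadruple $N_0$ and triples $N_1,\dots,N_h$, all disjoint, of points below $-2\rho$.

Define a real function $\psi$ as follows. It equals $1$ on $P_1\cup\dots\cup P_h$. Its values on $P_0$ are chosen so that its restriction to $P_0\cup\dots\cup P_h$ is orthogonal to $1,x,x^2$. On $N_0$ it is a nonzero function orthogonal to $1,x,x^2$, scaled so that $\langle x\psi,\psi\rangle=0$. Elsewhere it is zero. Then $\psi$ has no zero on $N_0$, and $1,x,\psi,x\psi$ are mutually orthogonal.

For $1\le j\le h$, let $z_j$ be a real unit vector supported on $P_j\cup N_j$ whose restrictions to both triples are nonzero and orthogonal to $1$ and $x$. We choose the ratio of the two restrictions so that $\langle xz_j,z_j\rangle=t_j$. Then $z_j\perp1,x,\psi,x\psi$.

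The hubs are $u_1=1$ and $u_2=\psi/\Vert\psi\Vert$, and the ports are the $z_j$. Put $v_a=xu_a/\Vert xu_a\Vert$ for $a=1,2$. Let $v_3,\dots,v_\ell$ be a real orthonormal basis of the complement of
\[
\mathcal S=\operatorname{span}\langle1,x,\psi,x\psi,z_1,\dots,z_h\rangle .
\]
With a flat real orthogonal matrix $H$ of order $\ell$, the leaves are $H_{s1}v_1+H_{s2}v_2+\ii\sum_{b\ge3}H_{sb}v_b$. In this orthonormal basis $C$ is a standard block with port submatrix $\diag(t)$, and $C_{sa}=H_{sa}\Vert xu_a\Vert$.

Suppose that the derivative is not onto. Then $\tr g(C^\phi)$ is stationary at $0$ for some nonzero real $g\in\operatorname{span}\langle x^3,\dots,x^k\rangle$. Put $f=g'$. Since $2\le\deg f<k$, the function $f$ is not affine on our $k$ points. We have
\[
0=\frac{\partial}{\partial\phi_{sa}}\tr g(C^\phi)\Big|_{\phi=0}=2C_{sa}\operatorname{Im}f(C)_{sa},
\]
so $\sum_{b\ge3}H_{sb}\langle v_b,fu_a\rangle=0$ for all $s$ and $a$. Hence $f\in\mathcal S$ and $f\psi\in\mathcal S$. Both properties persist when an affine function is subtracted from $f$. So we may write
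\[
f=l_1\psi+\sum_jc_jz_j,\qquad f\psi=l_2+l_3\psi+\sum_jc_j'z_j,
\]
with affine $l_1,l_2,l_3$. On $N_j$, $j\ge1$, the second equation reads $l_2+c_j'z_j=0$. By orthogonality, $l_2=0$ and $c_j'=0$. On $N_0$ we now have $l_1\psi=l_3$, so there $\langle l_3,l_3\rangle=\langle l_1l_3,\psi\rangle=0$. Thus $l_3=l_1=0$. Finally, on $P_j$ we get $c_j=0$. So $f=0$, which is a contradiction.
\end{proof}

\begin{corollary}\label{uniform}
Fix $t$ and a compact set $\Xi$ of tuples as in Lemma \ref{block}. There are $\delta>0$ and standard blocks $C_\xi$, $\xi\in\Xi$, with port submatrix $\diag(t)$ and $\tr C_\xi^j=\Pi_j(\xi)$ for $j=1,2$, which have the following property. If $C$ is Hermitian, $y\in\mathbb R^k$ and
\[
\Vert C-C_\xi\Vert\le\delta,\qquad\Vert y-\xi\Vert_\infty\le\delta,\qquad\tr C^j=\Pi_j(y)\quad(j=1,2),
\]
then $C^\phi$ has the eigenvalues $y$ for some $\phi$ depending continuously on $(C,y)$.
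\end{corollary}
\begin{proof}
Fix $\xi^0\in\Xi$ and its block $C^0$ from Lemma \ref{block}. By the implicit function theorem, the equations $\tr(C^\phi)^j=\Pi_j(y)$, $3\le j\le k$, have a continuous solution $\phi$ for $(C,y)$ within some distance $2\delta_0$ of $(C^0,\xi^0)$. For $\xi$ near $\xi^0$, we match $\Pi_1(\xi)$ by adding a constant to the diagonal leaf entries of $C^0$. Then we match $\Pi_2(\xi)$ by rescaling the hub--leaf entries. The resulting pair $(C_\xi,\xi)$ is within $\delta_0$ of $(C^0,\xi^0)$ for $\xi$ in a neighbourhood of $\xi^0$. Finitely many such neighbourhoods cover $\Xi$.
\end{proof}

We also use \emph{small blocks} of two kinds. With $Z$ real symmetric of order two, they are
\[
Z\qquad\text{and}\qquad\begin{bmatrix}0&\beta e_1^T\\ \beta e_1&Z\end{bmatrix}.
\]
The first can have any two eigenvalues. The second is called a \emph{switch}, and its first index is its \emph{tip}. Deleting tips will allow us to reach every large order $n$.

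\begin{lemma}\label{switch}
Let $\zeta_1<\zeta_2<0<\zeta_3$. There are $\beta,\delta>0$, with $\beta^2$ rational, such that the following holds. If $|\beta'-\beta|\le\delta$ and $\Vert y-\zeta\Vert_\infty\le\delta$, then the switch with entry $\beta'$ has the eigenvalues $y$ for some $Z$ depending continuously on $y$.
\end{lemma}
\begin{proof}
The positive probability weights on $\zeta$ with mean zero form an open segment, on which the variance is not constant. Choose such weights with a rational variance $\beta^2$. The weights on $y$ with moments $1,0,\beta'^2$ are continuous in $(y,\beta')$, and are positive near $(\zeta,\beta)$. Apply the Gram--Schmidt algorithm to $1,x,x^2$, and take the matrix of multiplication by $x$.
\end{proof}

\section{An algorithm for producing a family of Seidel matrices}\label{alg}
For a Hermitian matrix $A$ of order $n$, let $\mu_A$ give mass $1/n$ to each eigenvalue, counted with multiplicity. Our main result is the following.

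\begin{theorem}\label{main}
Let $K>0$, and let $\mu$ be a probability measure on $[-K,K]$ without atoms. There are $n_0$ and $\eps_0>0$ with the following property. Let $A$ be Hermitian of order $n\ge n_0$, with $\Vert A\Vert\le K$ and $|\mu_A(I)-\mu(I)|\le\eps_0$ for every interval $I$. Then
\[
A=U(rI+c\Sigma)U^*
\]
for a unitary $U$, a Seidel matrix $\Sigma$, a real $r$ and some $c>0$.
\end{theorem}

The proof occupies this section and the next. It suffices to treat all but finitely many terms of an arbitrary sequence with $n\to\infty$, $\Vert A\Vert\le K$ and $\mu_A\to\mu$ weakly. After affine changes, and after enlarging $K$ to an integer, we may assume that $\mu$ has mean $0$ and variance $1$, and that the eigenvalues satisfy
\begin{equation}\label{norm}
\sum_i\lambda_i=\sqrt n,\qquad\sum_i\lambda_i^2=n,\qquad|\lambda_i|\le K .
\end{equation}
We must find a Seidel matrix $\Sigma$ such that $I+\Sigma$ has the eigenvalues $\sqrt n\,\lambda_i$.

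\subsection*{Step 1. Intervals}
Put $h=36$. Choose a rational $\rho>0$ such that $(3\rho,\infty)$ and $(-\infty,-3\rho)$ have positive mass. Choose the power of two $\ell$ so large that both masses exceed $(3h+4)/k$, where $k=\ell+h+2$. The quantile function $\Lambda$ of $\mu$ is strictly increasing. Put
\[
\xi(u)=\big(\Lambda((i-1+u)/k)\big)_{i=1}^k,\qquad0<u<1 .
\]
The distribution function of $\mu$ is uniformly continuous, so the entries of $\xi(u)$ are separated uniformly in $u$. Hence Corollary \ref{uniform} applies to the closure $\Xi$ of these tuples. We apply it to two lists $t$, both with sum zero:
\begin{itemize}
\item for \emph{left} blocks, nine copies of $(\rho,-2\rho,2\rho,-\rho)$;
\item for \emph{right} blocks, nine copies of $(\rho,-\rho)$, followed by $18$ zeros.
\end{itemize}
Fix an irrational point $u_*$ at which $\xi(\cdot)$ is continuous, and apply Lemma \ref{switch} to $\zeta=(\xi_1(u_*),\xi_2(u_*),\xi_k(u_*))$. Let $\delta$ serve for all three applications.

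Now fix a sufficiently small $\eps>0$. The constants in $O(\eps)$ will depend only on the choices made so far, so every quantity $O(\eps)$ may be assumed smaller than $\delta$. Choose a prime $p\equiv3\pmod4$ and put $\rho'=2K/(p-1)$. We take $p$ so large that the tails in Lemma \ref{paley}, for $j=2$ and modulus $\rho'$, always have norm at most $\eps$.

Let $q_0$ be a large power of two, and put
\[
L=q_0^2,\qquad c_0=\lceil2K/\eps\rceil+1,\qquad M=L/\ell+c_0 .
\]
For $i\le k$ and $j\le M$, let $I_{ij}$ be the smallest open interval containing $\xi_i(u)$ for all $u\in((j-1)/M,j/M)$. These intervals are disjoint, and each has mass $1/(kM)$. Call the column $j$ \emph{short} if all its intervals have length at most $\eps$. At most $2K/\eps$ columns are not short. For large $q_0$, the column $j_*$ containing $u_*$ is short. Choose $L/\ell$ other short columns, and one tuple $\xi^j=\xi(u)$ in each. For large $q_0$,
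\begin{equation}\label{moments}
\frac{\ell}{kL}\sum_j\Pi_1(\xi^j)=O(\eps),\qquad\frac{\ell}{kL}\sum_j\Pi_2(\xi^j)=1+O(\eps).
\end{equation}
We also require $(\ell kc_0+1)p\le\eps L$.

\subsection*{Step 2. The cell}
A \emph{cell} is a direct sum of $L$ left blocks, $L$ right blocks, $\ell kc_0$ small blocks of order two, and one switch. Its order is
\[
N=2\ell kM+3 .
\]
On each side we take $\ell$ copies of every $C_{\xi^j}$, with the leaves in their $\ell$ cyclic orders, and we index the $L$ blocks by $\ZZ_{q_0}^2$. The average over a side of the diagonal entry at leaf $s$ does not depend on $s$, and is $O(\eps)$ by \eqref{moments}. We subtract it from all diagonal leaf entries on that side.

The blocks are tied together by Paley matrices in two ways.
\begin{enumerate}
\item Let $\tau_1,\dots,\tau_5$ be the maps \eqref{GG} on $\ZZ_{q_0}^2$, and let $\tau_6,\dots,\tau_9$ be the identity there. A \emph{link} of type $i$ joins the left block $z$ to the right block $\tau_iz$. It consists of two Paley matrices of order $3$ and modulus $\rho$, called \emph{triangles}. Their heads, initially $\rho$ and $-\rho$, occupy the $i$th pair of ports of the right block. Their tails, initially $\diag(\rho,-2\rho)$ and $\diag(2\rho,-\rho)$, occupy the $i$th quadruple of ports of the left block.
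\item The matrix $Z$ of each small block, initially zero, is the head of a Paley matrix with prime $p$ and modulus $\rho'$. Each tail replaces the zero submatrix on four unused ports of a right block. Different tails go to different blocks.
\end{enumerate}

Next we change the basis. On the heads and tails of each Paley matrix we pass to the coordinates of $P(Z)$. For each side and each $s\le\ell$, we transform the $L$ leaves numbered $s$ by a fixed real orthogonal matrix with entries $\pm1/q_0$. The other basis vectors are kept. The new basis vectors are called \emph{sites}. In this basis the cell has zero diagonal, and the projections onto its blocks are rational matrices.

A pair of sites carrying a nonzero entry is an \emph{edge}. An edge is \emph{free} if it contains a hub or the tip, or lies inside a Paley matrix. The other edges are \emph{rigid}, and each of them contains a leaf site.

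Consider the Hermitian matrices with zero diagonal which commute with the block projections, and which are supported on pairs containing a leaf site and containing no hub or tip. This space contains the rigid part of the cell, and is defined by rational linear equations. So we can replace the rigid part by a nearby member with entries in $\mathbb Q(\ii)$. We also rescale the entries at each hub slightly, so that their squared modulus is rational. Denote the resulting cell by $X_0$; from now on edges refer to $X_0$. Each of its standard blocks is within $O(\eps)$ of the corresponding $C_\xi$, and
\begin{equation}\label{cellnorm}
\tr X_0^2=(1+O(\eps))N .
\end{equation}

The squared modulus $w_e$ of the entry on each edge $e$ is now rational. For a positive integer $t_0$, give each site $s$ a number $\sigma_s$ as follows, where $w$ is the common value of $w_e$ at the hub in question:
\[
\begin{array}{c|cccccc}
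s&\text{leaf}&\text{hub}&\text{triangle}&\text{other Paley site}&\text{tip}&\text{unused port}\\ \hline
\sigma_s&t_0&w/t_0&\rho&\rho'&\beta^2/(p\rho')&1
\end{array}
\]
Then $w_e=\sigma_s\sigma_{s'}$ for every free edge $e=ss'$. For rigid edges $e=ss'$ and for sites $s$, put
\begin{equation}\label{factors}
r_e=\frac{\sigma_s\sigma_{s'}}{w_e},\qquad r_s=a\sigma_s\Big/\prod_{e\ni s,\ e\text{ rigid}}r_e .
\end{equation}
Each $r_e$ is a rational multiple of $t_0$ or $t_0^2$. Choose first $t_0$ and then the positive integer $a$ sufficiently divisible. Then all $r_e$ and $r_s$ are even integers, as large as we wish. Put
\[
\Omega=\prod_s\ZZ_{r_s}\times\prod_{e\text{ rigid}}\ZZ_{r_e}.
\]
There are two coordinatewise permutations of $\Omega$ which generate a transitive group. The first adds $1$ to every coordinate. The second acts on the $i$th coordinate as the cycle $(0\,1\,2\cdots)$ whose length is the $i$th prime. Indeed, a power of the second acts as this cycle on the $i$th coordinate alone, and its conjugates by powers of the first act transitively on that coordinate.

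\subsection*{Step 3. A sparse matrix with entries of one modulus}
Let $G$ be a finite group with generators $g_8,g_9$, and let $q$ be odd. Both will be specified in Step 4. Take one cell for each $(o,g,\omega)\in\Omega\times G\times\ZZ_q^2$. The cells with given $(g,\omega)$ form a \emph{unit}, those with given $(o,g)$ form a \emph{sheet}, and those with given $g$ form a \emph{layer}.

We extend the $\tau_i$ to the block indices $(z,o,g,\omega)$. Coordinates that are not mentioned remain fixed.
\begin{itemize}
\item $\tau_1,\dots,\tau_5$ act by \eqref{GG} on both $z$ and $\omega$.
\item $\tau_6,\tau_7$ act on $o$ by the two permutations above.
\item For $i=8,9$, $\tau_i$ sends $g$ to $gg_i$ and $\omega=(x,y)$ to $(x+y,y)$.
\end{itemize}
A link of type $i$ now joins each left block to the right block given by $\tau_i$. Its sites are counted in the cell of the left block.

A \emph{state} is a choice of the heads of all Paley matrices, within the range of Lemma \ref{paley}, and of the phases $\phi$ of all standard blocks. It determines a matrix $X$. This matrix is the direct sum of the blocks, on subspaces that do not depend on the state. In the basis of sites, every edge $ss'$ of $X_0$ joins $s$ in each cell to $s'$ in the image of that cell under a permutation. The permutation is $\tau_i$ for edges from a triangle of type $i$ to a right leaf site, and is the identity otherwise. The entry on a rigid edge is the same in all cells and states. On a free edge its modulus is the same.

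\begin{lemma}\label{flat}
Let $\mathcal V=\{\text{sites}\}\times\Omega$. There is a simple graph $\mathcal G$ on $\mathcal V$, independent of $G$ and $q$, each of whose edges has an orientation and a label $\tau\in\{\tau_1,\dots,\tau_9\}$, such that the following holds. In an orthonormal basis indexed by $\mathcal V\times G\times\ZZ_q^2$ and independent of the state, the nonzero entries of $X$ have modulus $1/a$. They lie exactly between $(v,g,\omega)$ and $(v',\tau(g,\omega))$, for the edges $vv'$ of $\mathcal G$.
\end{lemma}
\begin{proof}
In every unit we transform the $|\Omega|$ copies of the site $s$ by a unitary $U_s$, which is a tensor product over the factors of $\Omega$. It is flat on the factors \emph{belonging} to $s$, namely $\ZZ_{r_s}$ and the $\ZZ_{r_e}$ with $e\ni s$, and is the identity on the others. On $\ZZ_{r_s}$ we use $F_{r_s}$. For a rigid edge $e=ss'$, let $P$ be the matrix by which its permutation acts on $\ZZ_{r_e}$. On this factor we use $F_{r_e}\Phi P^{-1}$ for $s$ and $F_{r_e}$ for $s'$, where $\Phi=\diag(e^{\pi\ii j^2/r_e})$. Since $r_e$ is even, $F_{r_e}\Phi F_{r_e}^*$ is flat by the quadratic Gauss sum. By \eqref{factors}, the nonzero entries of $U_s$ have squared modulus $1/(a\sigma_s)$.

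For a free edge $ss'$ the transformed submatrix is $U_sDU_{s'}^*$, where $D$ is diagonal with entries of squared modulus $\sigma_s\sigma_{s'}$. No factor belongs to both sites, so each entry of the product has at most one nonzero term. That term has squared modulus $1/a^2$.

For a rigid edge $e=ss'$, the only factor belonging to both sites is $\ZZ_{r_e}$. The transformed submatrix is a scalar times a tensor product. Its factors are flat unitaries where they belong to $s$ or $s'$, and are permutation matrices elsewhere. So its nonzero entries have squared modulus $w_er_e/(a^2\sigma_s\sigma_{s'})=1/a^2$. In both cases the support is independent of the unit and the state, and these supports define $\mathcal G$.
\end{proof}

The new basis vectors are called \emph{nodes}. We say that the node $(v,g,\omega)$ \emph{meets} the unit $(g,\omega)$. If $v$ comes from a triangle of type $i$, it also meets the unit $\tau_i(g,\omega)$. Every node lies in the span of the blocks of the units that it meets. Write $V$ and $E$ for the numbers of vertices and edges of $\mathcal G$. Then $V=N|\Omega|$ and $2E/a^2=|\Omega|\tr X_0^2$, so \eqref{cellnorm} gives
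\begin{equation}\label{scale}
\frac{2E}{a^2V}=1+O(\eps).
\end{equation}

A unit can be \emph{reduced} as follows. The tip $s$ has no rigid edges, so $U_s$ transforms the tips by $F_r$ in sets of $r=r_s$. In one fixed set, delete one tip, so that its switch becomes a small block of order two. Replace $\beta$ by $\beta\sqrt{1-1/r}$ at the other $r-1$ tips, and transform these by $F_{r-1}$. The nonzero entries still have modulus $1/a$. The support loses one node, say $(v_*,g,\omega)$, and some edges between nodes with this same $(g,\omega)$. Since $r$ is large, Lemma \ref{switch} still applies.

\subsection*{Step 4. Dividing the nodes into classes}
Let $B_1(x,y)=(x+y,y)$ and $B_2(x,y)=(x,x+y)$. For $v\in\mathcal V\cup\{\infty\}$ choose integer forms $\pi_v(x,y)=x+c_vy$ such that all the forms
\[
\pi_v\circ B,\qquad B\in\{I,B_1^{\pm1},B_2^{\pm1}\},
\]
are pairwise linearly independent. This is possible because their slopes $c_v$, $c_v\pm1$, $c_v/(1\pm c_v)$ are distinct nonconstant functions of $c_v$, so each new $c_v$ must avoid only finitely many values. Let $D_0$ be twice the absolute value of the product of the determinants of all the pairs. We shall take $q$ coprime to $D_0$. Then any two of these forms give a bijection of $\ZZ_q^2$.

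Fix distinct primes $p_1,p_2,p_3\equiv3\pmod4$ not dividing $D_0$. Their required size is given before Lemma \ref{defect}, and depends only on Steps 1 and 2. Then fix a sufficiently large prime $m\equiv2E+1\pmod{4E}$. In particular, we require $m>1/\eps$ and
\[
\kappa_0=\frac{m-1}{2E}\ge10\max p_i .
\]
Let $G_0\subset\mathbb F_m^*$ be the subgroup of order $\kappa_0$. This order is odd, so $-1\notin G_0$, and $\pm G_0$ has index $E$. Let $G$ be the group of affine maps of $\mathbb F_m$ with linear part in $G_0$. As $g_8$ and $g_9$ we take $x\mapsto x+1$ and multiplication by a generator of $G_0$.

\begin{lemma}\label{design}
There are $x_v\in\mathbb F_m$ with the following property. Put the node $(v,g,\omega)$ into the \emph{class} $(g(x_v),\pi_v(\omega))\in\mathbb F_m\times\ZZ_q$. Then, before any reduction, two classes with different first coordinates are joined by exactly one edge of the support of $X$, and there are no other edges.
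\end{lemma}
\begin{proof}
We use a standard consequence of Weil's bound \cite[Theorem 5.41]{LN}. For fixed $E$ and $d$, distinct $b_1,\dots,b_d\in\mathbb F_m$ and cosets $C_1,\dots,C_d$ of the subgroup of index $E$, the number of $x$ with $x-b_i\in C_i$ for all $i$ is $m/E^d+O(\sqrt m)$.

The label of an edge $e=vv'$ acts on $G$ as right multiplication by some $g_e\in\{1,g_8,g_9\}$. Assign the $E$ cosets of $\pm G_0$ bijectively to the edges. We choose the $x_v$ successively so that $x_v-g_e(x_{v'})$ lies in the coset of $e$. Equivalently, $x_{v'}-g_e^{-1}(x_v)$ lies in that coset. We also require the images of different $x_v$ under $1,g_8^{\pm1},g_9^{\pm1}$ to be different. This excludes boundedly many values at each step and keeps the points $b_i$ distinct. So the choice is possible for large $m$.

As $g$ runs through $G$, the pair $(g(x_v),gg_e(x_{v'}))$ runs once through the pairs whose difference lies in $G_0(x_v-g_e(x_{v'}))$. Hence every unordered pair of distinct points arises from exactly one $(e,g)$. The second coordinates of the two classes then determine $\omega$ uniquely.
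\end{proof}

Everything except $q$ is now fixed independently of $n$. Apart from $O(\eps)$, the symbols $O$ and $o$ refer from now on to $n\to\infty$, and their constants may depend on all these choices.

There are $mq$ classes, each with $\kappa q$ nodes, where $\kappa=V\kappa_0$. Put $\varpi=p_1p_2p_3$. Let $u_0$ be the least positive integer with
\[
u_0\equiv1\pmod{D_0},\qquad u_0\equiv0\pmod\varpi,\qquad\kappa mu_0^2\ge n+2\varpi .
\]
Let $j_0$ be the largest multiple of $D_0\varpi$ with $\kappa m(u_0^2-j_0^2)\ge n+2\varpi$. Since $\kappa mu_0^2-n=O(u_0)$, we have $j_0=O(\sqrt{u_0})$. Put
\[
q=u_0+j_0,\qquad R=\kappa(u_0-j_0).
\]
Then $q$ is coprime to $D_0$, $\varpi$ divides $R$, and $2\varpi\le mqR-n=O(\sqrt q)$. Hence we can write
\[
mqR-n=\sum_{i=1}^3n_i\,\varpi/p_i
\]
with integers $n_i\ge0$: choose $n_1<p_1$ and $n_2<p_2$ by the congruences modulo $p_1$ and $p_2$.

Call the three classes $(0,i)$, $i=1,2,3$, \emph{special}. We prescribe the size $R_c=R-n_i\varpi/p_i$ for these, and $R_c=R$ for every other class $c$. The sizes add up to $n$, and any two of them have a common divisor among $p_1,p_2,p_3$.

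The class $c=(u,x)$ has to lose $\kappa q-R_c=O(\sqrt q)$ nodes. Fix $g$ with $g(x_{v_*})=u$, and reduce the units $(g,\omega)$ with
\[
\pi_{v_*}(\omega)=x,\qquad\pi_\infty(\omega)\in\{1,\dots,\kappa q-R_c\}.
\]
Now $X$ has order $n$. There are $O(q^{3/2})$ reduced units, and they lie on $O(\sqrt q)$ level lines of $\pi_\infty$. So each class has lost $O(\sqrt q)$ edges. The numbers $\tr X$ and $\tr X^2$ do not depend on the state.

\subsection*{Step 5. Filling the remaining pairs}
A pair of classes, possibly equal, is \emph{empty} if no edge joins them. An empty pair is \emph{regular} if it consists of two distinct nonspecial classes with the same first coordinate. There are $O(q^{3/2})$ other empty pairs, and each class lies in at most $2q$ empty pairs.

Fix $v_0\in\mathcal V$ coming from a hub, and call $(v_0,g,\omega)$ the \emph{anchor} of the unit $(g,\omega)$. It lies in the span of the standard blocks of that unit. Call a unit \emph{special} if it is met by a node of a special class other than an anchor. The special units lie on $O(1)$ level lines of forms independent of $\pi_{v_0}$. A class $(u,x)$ has $q$ anchors in each of the $\kappa_0$ layers with $g(x_{v_0})=u$, and only $O(1)$ of them are in special units.

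For each empty pair $\{c,c'\}$ take a prime $p_i$ dividing $R_c$ and $R_{c'}$. Select a list of $p_i$ anchors in $c$ and a list of $p_i$ anchors in $c'$, with only one list if $c=c'$. We use each anchor at most once, and use none in a special unit.

For regular pairs we take $p_1$ and follow a rule. Number the layers with $g(x_{v_0})=u$ by $\ZZ_{\kappa_0}$. For the pair $\{(u,x),(u,x')\}$, let $s\in\{0,\dots,q-1\}$ represent $x+x'$. We take the $j$th anchors of both lists in the layer $j+s$. This uses at most $p_1(q/\kappa_0+1)\le q/2$ anchors of any class in any layer. At least $\kappa_0q/2-O(1)$ usable anchors remain in each class, which is enough for the other pairs. Each value of $s$ belongs to $q/2+O(1)$ regular pairs with a given $u$. Therefore
\begin{equation}\label{balance}
\text{for each $j$, every layer holds the $j$th anchors of }\ \frac{q^2}{2\kappa_0}+O(q)\ \text{ regular pairs.}
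\end{equation}

Write $(I+\Theta_{p_i})_{xy}=p_i^{-1}\sum_{j=0}^{p_i-1}\vartheta_je^{2\pi\ii j(x-y)/p_i}$, where $\vartheta_j\in\{1,1\pm\sqrt{p_i}\}$. Let $W$ be the real symmetric matrix which has, for each empty pair, the entry
\[
\frac{\sqrt{R_cR_{c'}}}{aR}\cdot\frac{\vartheta_j}{p_i}
\]
between the $j$th anchors of its lists, and is zero elsewhere. For $c=c'$ these are diagonal entries. Let $D$ be diagonal, with the entry $\sqrt{R_c/R}$ at the nodes of the class $c$. Put
\[
Y=DXD+W .
\]
Uniformly over the states,
\begin{equation}\label{small}
\Vert W\Vert\le2/\sqrt{\min p_i},\qquad\Vert DXD-X\Vert=O(q^{-1/2}).
\end{equation}

\begin{proposition}\label{seidel}
In every state, $aR\,Y$ is unitarily similar to $I+\Sigma$ for a Seidel matrix $\Sigma$.
\end{proposition}
\begin{proof}
Label the nodes of each class $c$ by $\ZZ_{R_c}$, so that every list of anchors has the form $b+jR_c/p_i$, $0\le j<p_i$. To do this, consider the subgroup whose order is the product of those $p_i$ that divide $R_c$, and let each of its cosets hold lists of one length only. This wastes $O(1)$ labels, and at most half of the nodes are anchors.

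Now conjugate $aR\,Y$ by $\bigoplus_cF_{R_c}$. For a nonempty pair of classes, the submatrix of $aR\,Y$ has a single nonzero entry, of modulus $\sqrt{R_cR_{c'}}$. So it becomes a matrix with unimodular entries. For an empty pair the new entries are
\[
e^{2\pi\ii bx/R_c}\;(I+\Theta_{p_i})_{x\bmod p_i,\;y\bmod p_i}\;e^{-2\pi\ii b'y/R_{c'}} .
\]
These are unimodular, and they equal $1$ when $c=c'$ and $x=y$.
\end{proof}

\section{The inverse eigenvalue problem}\label{eig}
It remains to find a state in which $Y$ has the eigenvalues $\nu_i=\sqrt n\,\lambda_i/(aR)$. By \eqref{scale},
\[
\frac{n}{a^2R^2}\longrightarrow\frac{m}{m-1}\cdot\frac{2E}{a^2V}=1+O(\eps),
\]
so $\nu_i=(1+O(\eps))\lambda_i$, with a common factor. By \eqref{norm} and Proposition \ref{seidel}, in every state
\begin{equation}\label{traces}
\tr Y^j=\sum_i\nu_i^j\qquad(j=1,2).
\end{equation}

We divide the units into \emph{clusters}. Join two special units if one node of a special class meets both. The connected components are the \emph{special clusters}. An \emph{ordinary cluster} is a pair of units whose anchors are joined by $W$, or else a single remaining nonspecial unit. A block is \emph{active} if it is standard or lies in a special unit. The \emph{space} of a cluster is the span of its active blocks.

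\begin{lemma}\label{clusters}
The space of each cluster is invariant under $X$ and $Y$. On the inactive blocks $Y=X$, and on the special clusters $W=0$. There are $O(q)$ special clusters, each of size $O(1)$.
\end{lemma}
\begin{proof}
Each node of a special class lies in the space of one cluster. Each $1\times1$ or $2\times2$ summand of $W$ acts within the space of one ordinary cluster. This proves the first two assertions.

The unit $(g,\omega)$ is met by the nodes $(v,g,\omega)$, and by the nodes $(v,\tau^{-1}(g,\omega))$ of triangles whose map $\tau$ acts nontrivially on the units. Such a $\tau$ has linear part $B_1$ or $B_2$. If one of these nodes is in a special class, then $\omega$ lies on one of three level lines of the corresponding form $\pi_v$ or $\pi_v\circ B_i^{-1}$. These forms are pairwise independent. So only $O(1)$ units are met by two nodes of special classes. The graph on the $O(q)$ special units therefore has bounded degree, and all but $O(1)$ of its vertices have degree at most one. Its components have bounded size.
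\end{proof}

\begin{lemma}\label{assign}
For large $n$, the numbers $\nu_i$ can be divided into tuples $\nu_B$, one for each block $B$ and of its size, with the following properties.
\begin{enumerate}
\item[(i)] The tuple $\nu_B$ is within $O(\eps)$ of $\xi$ for a standard block made from $C_\xi$, of $\zeta$ for a switch, and of $(\zeta_1,\zeta_3)$ for an active block of order two.
\item[(ii)] The numbers on the active blocks of an ordinary cluster are at least $\gamma$ apart, where $\gamma>0$ depends only on Steps 1 and 2. Those of a special cluster are at least $\gamma'$ apart, where $\gamma'>0$ is independent of $n$.
\item[(iii)] For $j=1,2$, the sums of $\Pi_j(\nu_B)$ over any two sheets differ by $o(q^2)$.
\end{enumerate}
\end{lemma}
\begin{proof}
It is enough to distribute the $\lambda_i$. Give the $i$th place of a block made from $C_{\xi^j}$ the \emph{home} interval $I_{ij}$. Give the places of a switch the homes $I_{1j_*},I_{2j_*},I_{kj_*}$, and those of an active block of order two the homes $I_{1j_*},I_{kj_*}$. Property (i) holds if every place with a home is filled from it.

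We first fill the special clusters. They have $O(q)=o(n)$ places in all, and each has bounded size. Since $\mu$ has no atoms, every home contains any fixed number of disjoint closed intervals of positive mass. Using different ones within each cluster gives $\gamma'$.

Outside the special units, each interval is the home of at most $2\ell$ places of a cell, and its mass is $1/(kM)>2\ell/N$. So it contains $4\ell|\Omega|$ disjoint closed subintervals, each of mass greater than $1/(2N|\Omega|)$. Let $2\gamma$ be the least distance between any two of all these subintervals. For each ordinary cluster and each home, send the places with that home to its subintervals by a uniformly random injection, independently.

There are $(1+o(1))n/N$ cells. Hence, with probability tending to one, each subinterval receives at most $(1+o(1))n/(2N|\Omega|)$ places, and the contributions of any two sheets to it differ by $o(q^2)$. There are enough unused $\lambda_i$ in each subinterval, and we fill its places by sampling them without replacement. The remaining $\lambda_i$ go in a uniformly random order to the inactive blocks of order two. The numbers of these blocks in any two sheets differ by $o(q^2)$. Each sample sum has variance $O(q^2)$, and the number of sheets is fixed. So (iii) holds with probability tending to one.
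\end{proof}

By (i), the entries of $\nu_B$ for an active block are separated by a fixed amount. By the inverse function theorem there are $\eta_0,C_0>0$, depending only on Step 1, such that for $\Vert\Delta_B\Vert_\infty\le\eta_0$ the equation
\begin{equation}\label{inverse}
\Pi(y_B)=\Pi(\nu_B)-\Delta_B
\end{equation}
has a real solution, continuous in $\Delta_B$, with $\Vert y_B-\nu_B\Vert_\infty\le C_0\Vert\Delta_B\Vert_\infty$. Put
\[
\eta=\min\{\eta_0,\ \eps/|\Omega|,\ \gamma/(3C_0)\}.
\]
The norms of the blocks are bounded in terms of the cell alone. We take the primes of Step 4 so large that moving the eigenvalues of any block by at most $3/\sqrt{\min p_i}$ changes each component of $\Pi$ by at most $\eta$. This requirement involves neither $m$ nor $n$.

Consider any state, and let $y_B$ be the eigenvalues of the block $B$. On the space of each cluster, match the eigenvalues of $X$ with those of $Y$ in increasing order, breaking ties arbitrarily. This attaches to each active block a tuple $y_B'$ of eigenvalues of $Y$. For inactive blocks put $y_B'=y_B$. The \emph{defect} of the state is the family
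\[
\Delta_B=\Pi(y_B')-\Pi(y_B).
\]

\begin{lemma}\label{defect}
For large $n$, the defect of every state has the following properties.
\begin{enumerate}
\item[(a)] $\Delta_B=0$ on inactive blocks. Also $\Vert\Delta_B\Vert_\infty\le\eta$ in ordinary clusters and $\Vert\Delta_B\Vert_\infty\le q^{-1/4}$ in special clusters.
\item[(b)] $\sum_B\Delta_{B,j}=\sum_i\nu_i^j-\tr X^j$ for $j=1,2$.
\item[(c)] For $j=1,2$, the sums of $\Delta_{B,j}$ over any two layers differ by at most $q^{7/4}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows from \eqref{small}, Lemma \ref{clusters} and Weyl's inequality. Part (b) is \eqref{traces}.

Consider a cluster whose anchors are joined for a regular pair, by an entry $w$. It lies in one layer, $D=I$ on its space, and $X$ has no entry between its anchors. So it contributes exactly $0$ for $j=1$ and $2w^2$ for $j=2$. By \eqref{balance}, the totals of these contributions in any two layers differ by $O(q)$. There are only $O(q^{3/2})$ other clusters on which $Y\ne X$, and each contributes $O(1)$ to any layer. This proves (c).
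\end{proof}

The right side of (b) does not depend on the state. Thus the set $\mathcal K$ of all real families $\Delta$ satisfying (a)--(c) is nonempty, compact and convex.

\begin{lemma}\label{solve}
Let $n$ be large and $\Delta\in\mathcal K$. Define $y_B$ by \eqref{inverse} for active blocks, and put $y_B=\nu_B$ for the others. There is a state, depending continuously on $\Delta$, in which every block $B$ has the eigenvalues $y_B$.
\end{lemma}
\begin{proof}
For a block of order two take $Z=\diag(y_B)$, and for a switch use Lemma \ref{switch}. These heads are admissible, since $\Vert Z\Vert\le2K=(p-1)\rho'$. For the moment keep the triangles at their initial values and the phases at zero. Each standard block $C_B$ is then within $O(\eps)$ of its $C_\xi$, and $y_B$ is within $O(\eps)$ of $\xi$. So the \emph{demands}
\[
d_{B,j}=\Pi_j(y_B)-\tr C_B^j\qquad(j=1,2)
\]
are $O(\eps)$. By (b), their sum over all standard blocks is zero.

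The first two moments of a Paley matrix do not depend on its head. Hence the sum of $d_{B,j}$ over a sheet is
\[
\sum_{B\text{ in the sheet}}\big(\Pi_j(\nu_B)-\Delta_{B,j}\big)-q^2\tr X_0^j+O(q^{3/2}),
\]
where small blocks are included in the sum and the error comes from the reduced units. By Lemma \ref{assign}(iii) and (c), the demand sums of any two layers differ by $o(q^2)$. Since their total is zero, each is $o(q^2)$. A sheet has $2Lq^2$ standard blocks. So in the same way (a) shows that the demand sum of each sheet is at most $5Lq^2\eta$ in absolute value.

For each $j$ we build a flow on the links with net inflow $d_{B,j}$ at $B$, in three stages.
\begin{enumerate}
\item The links of types $8$ and $9$ connect the layers. Choose a spanning tree of the layers. For each tree edge put one constant flow on all its $L|\Omega|q^2$ links, so that the remaining demand has sum zero in each layer. These flows are $o(1)$.
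\item The links of types $6$ and $7$ connect the sheets of a layer. In the same way we make the remaining demand have sum zero in each sheet. Each tree edge has $Lq^2$ links, so these flows are at most $6|\Omega|\eta\le6\eps$.
\item Since $q$ is odd, $\ZZ_{q_0}^2\times\ZZ_q^2=\ZZ_{q_0q}^2$. So a sheet with its links of types $1,\dots,5$ is the graph of Lemma \ref{flow}. The remaining demands are $O(\eps)$, and that lemma meets them by flows of size $O(\eps)$.
\end{enumerate}
The flow can be chosen continuously in $\Delta$, still with size $O(\eps)$. Near a given $\Delta$, correct its flow by a fixed linear right inverse of the net inflow map. Then combine these local choices by a partition of unity.

If a link carries the flows $(f_1,f_2)$ from left to right, give its triangles the heads
\[
Z_\pm=\frac{f_1}2\pm\sqrt{\rho^2+\frac{f_2}2-\frac{f_1^2}4}.
\]
Then $Z_++Z_-=f_1$ and $Z_+^2+Z_-^2=2\rho^2+f_2$. Thus $\tr C_B^j$ increases by $f_j$ for the right block. By Lemma \ref{paley}, it decreases by $f_j$ for the left block. Now $\tr C_B^j=\Pi_j(y_B)$ for $j=1,2$ and every standard block, and $C_B$ is still within $O(\eps)$ of $C_\xi$. Corollary \ref{uniform} supplies the phases.
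\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Send $\Delta\in\mathcal K$ to the defect of the state given by Lemma \ref{solve}. By Lemma \ref{defect}, this maps $\mathcal K$ into itself. In an ordinary cluster the entries of $y_B$ differ from those of $\nu_B$ by at most $\gamma/3$, and in a special cluster by $O(q^{-1/4})$. By Lemma \ref{assign}(ii), the eigenvalues of $X$ on the space of each cluster are therefore distinct, and their order does not depend on $\Delta$. So the map is continuous, and Brouwer's theorem gives a fixed point. At this point
\[
\Pi(y_B')=\Pi(y_B)+\Delta_B=\Pi(\nu_B)
\]
for every block. Hence $Y$ has the eigenvalues $\nu_1,\dots,\nu_n$. By Proposition \ref{seidel}, some $I+\Sigma$ has the eigenvalues $\sqrt n\,\lambda_i$, as required.
\end{proof}

\section{Some equiangular factorizations}\label{fact}
In the two corollaries below, $K$ and $\mu$ are fixed as in Theorem \ref{main}.

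\begin{corollary}
Suppose that $n^{-1/2}\diag(\lambda_1,\dots,\lambda_n)$ satisfies the hypotheses of Theorem \ref{main}. Then the $\lambda_i$ are the eigenvalues of a Seidel matrix if and only if
\[
\sum_i\lambda_i=0\qquad\text{and}\qquad\sum_i\lambda_i^2=n(n-1).
\]
\end{corollary}
\begin{proof}
These are the values of $\tr\Sigma$ and $\tr\Sigma^2$. Conversely, the $\lambda_i$ are the eigenvalues of some $rI+c\Sigma$ with $c>0$, and the two identities force $r=0$ and $c=1$.
\end{proof}

\begin{corollary}\label{SDS}
Let $A$ be positive definite and satisfy the hypotheses of Theorem \ref{main}. Put
\[
r=\frac{\tr A}{n},\qquad\alpha(A)=\sqrt{\frac1{n-1}\Big(\frac{n\tr A^2}{(\tr A)^2}-1\Big)} .
\]
\begin{enumerate}
\item[(i)] $A=rSS^*$ for an equiangular $S$ with parameter $\alpha(A)$.
\item[(ii)] Every square $B$ with $BB^*=A$ has the factorization $B=\sqrt r\,SQ$ with $Q$ unitary.
\item[(iii)] The largest parameter of an equiangular $S$ with $A=SDS^*$, for some real diagonal $D$, is exactly $\alpha(A)$.
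\end{enumerate}
\end{corollary}
\begin{proof}
By Theorem \ref{main}, $A=rU(I+\alpha\Sigma)U^*$, and comparison of traces gives $\alpha=\alpha(A)$. Put $S=U(I+\alpha\Sigma)^{1/2}$ and $Q=r^{-1/2}S^{-1}B$. This proves (i) and (ii). If $A=SDS^*$ with parameter $\alpha$, then $\tr A=\sum d_i$ and
\[
\tr A^2=(1-\alpha^2)\sum d_i^2+\alpha^2\Big(\sum d_i\Big)^2\ge\frac{1+(n-1)\alpha^2}{n}(\tr A)^2 .
\]
So $\alpha\le\alpha(A)$, and (i) attains the bound.
\end{proof}

\begin{example}
Let $A=\diag(1,2,\dots,n)$. The eigenvalue distribution of $A/n$ tends to the uniform distribution on $[0,1]$. So for every large $n$ there are unit vectors $s_1,\dots,s_n\in\mathbb C^n$ with
\[
A=\frac{n+1}2\sum_{i=1}^ns_is_i^*,\qquad|s_i^*s_j|=\frac1{\sqrt{3(n+1)}}\quad(i\ne j).
\]
No real weights allow a larger common value of $|s_i^*s_j|$.\hfill$\lozenge$
\end{example}

\begin{example}
Some hypothesis on the spectrum is needed in Theorem \ref{main}. If an orthogonal projection of rank two and order $n\ge5$ were unitarily similar to $rI+c\Sigma$, there would be $n$ distinct equiangular lines in $\mathbb C^2$. Their rank-one projections would be linearly independent in a space of dimension four, which is impossible.\hfill$\lozenge$
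\end{example}

\section{Conclusion}
We have shown that complex equiangular bases realize exactly, up to scale, every large bounded positive spectrum whose distribution is sufficiently close to a fixed measure without atoms. The proof gives no practical value of $n_0$. It does not cover limiting distributions with atoms, and in particular it says nothing about equiangular tight frames.

\end{document}
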